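\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Minimax bias of linear order-statistic inequality index
estimators: Sharp exponents near gamma populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The U-statistic-type estimator of a linear order-statistic inequality index is
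exactly unbiased under gamma populations. This paper asks how much of that
property any estimator can retain when the model is slightly wrong. The sample
size $n$ is fixed and at least the order of the index. The population is a gamma
law contaminated, with probability $\eps$, by a law whose mean is at most twice
as large. When the gamma parameters range over a non-degenerate compact
rectangle whose shape side is longer than one, we prove that the least
worst-case bias over all estimators is $\eps^{\lfloor(n+1)/3\rfloor+o(1)}$ as
$\eps\to0$, for every non-zero index of the class. Each further power of $\eps$
therefore costs three observations. For the Gini coefficient, with shapes at
least $\alpha_0>1/2$ and a lower-tail bound on the contaminant, an explicit
scale-invariant estimator attains the rate without the $o(1)$ term and remains
exactly unbiased under these gamma laws. For non-decreasing weights, no bounded
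estimator has worst-case bias of smaller order than $\eps$, and over the entire
gamma family no estimator at all does. Finally, a gamma mixture with closed-form
biases illustrates the results.
\end{abstract}

\section{Introduction}

Inequality indices are ratios, and their estimators are in general biased in
small samples; see \citet{Deltas2003} for the Gini coefficient. Gamma
populations are an exception. \citet{Baydil2025} proved that the sample Gini
coefficient is exactly unbiased for them, and \citet{Shih2025} derived this from
the independence of the sample total and the sample shares \citep{Lukacs1955}.
\citet{VS2026} obtained the same conclusion for the natural estimator
$\widehat I_m$ of every index of the form
\begin{equation}\label{eq:index}
I_m=\frac1{m\mu}\sum_{i=1}^m a_i\,\E[X_{i:m}],\qquad \sum_{i=1}^m a_i=0,
\end{equation}
where $\mu=\E[X]$ and $X_{1:m}\leqslant\cdots\leqslant X_{m:m}$ are the order
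statistics of $m$ copies of $X$. They also present $\widehat I_m$ as robust to
misspecification, and propose the search for bias-corrected estimators outside
the gamma family.

Later work has enlarged both the class of indices and the class of populations.
\citet{VSQ2026a} prove gamma unbiasedness for general homogeneous kernels and
list robustness to departures from the model as a topic for future work.
\citet{VSQ2026b} and \citet{VQ2026} compute the exact bias of the natural
estimator under gamma mixtures with a common rate. \citet{PYZ2025} give an
integral formula for the bias under any non-negative law, together with a
parametric correction. These results concern particular estimators. They do not
say how small the bias of the best estimator can be when the population is only
approximately gamma.

The present paper addresses that question. We fix $n\geqslant m$ and let the
population be $P=(1-\eps)\gamma+\eps Q$, where $\gamma$ is an unknown gamma law
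and $Q$ is an unknown law with at most twice its mean. The target is the index
$I_m(P)$ of the population actually sampled. The bias of $\widehat I_m$ is
$O(\eps)$. Put
\[
\kappa=\Bigl\lfloor\frac{n+1}{3}\Bigr\rfloor .
\]
Our first main result is a lower bound (Theorem~\ref{thm:lower}). If the rate of
$\gamma$ ranges over an interval and its shape over an interval of length greater
than one, every estimator has worst-case bias at least $c\eps^{\kappa}$, even if
it is designed for the given $\eps$. Our second main result shows that the
exponent is exact (Theorem~\ref{thm:upper}). On any compact set of gamma
parameters, the bias can be reduced to $\eps^{\kappa-o(1)}$, whatever the order
$m$ and the weights. Thus second-order bias first becomes possible at $n=5$,
third-order bias at $n=8$, and so on, up to the $o(1)$ in the exponent.

Our third main result is an explicit correction of $\widehat I_m$ whose bias is
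a power of one scalar factor times the original bias
(Theorem~\ref{thm:explicit}). For the Gini coefficient it attains
$\eps^\kappa$ up to a constant, uniformly over all rates and all shapes
$\alpha\geqslant\alpha_0>1/2$, provided that a moment of order $-1/2$ of $Q$ is
controlled. Some restriction on the gamma parameters is needed. For
non-decreasing weights, the optimal order over the whole gamma family is $\eps$,
so that $\widehat I_m$ cannot be improved in order there
(Corollary~\ref{cor:whole}). To the best of our knowledge, these minimax rates
have not been determined before, even for the Gini coefficient.

Several ingredients are borrowed. The contamination model is that of
\citet{Huber1964}, and the sensitivity of inequality indices to it was studied by
\citet{CVF1996}. The fact that expectations are polynomial in the population
underlies the theory of \citet{Halmos1946}. The removal of successive terms of a
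bias expansion is the idea behind higher-order influence functions
\citep{Robins2008} and higher-order Neyman orthogonality
\citep{Mackey2018,BJNW2026}, which are the closest methodological antecedents.
There a preliminary nuisance estimate is plugged into the corrected statistic.
Here every observation, including those needed to locate $\gamma$, is counted
against a fixed $n$, and the count is shown to be optimal. We also use the Stein
equation of the gamma law \citep{DZ1991,Luk1994}, the covariance identity behind
the estimators of \citet{YC2017}, and the familiar geometric series for a
reciprocal mean \citep[see, e.g.,][]{Moka2019}.

The paper proceeds as follows. Section~\ref{sec:model} sets up the problem, and
Section~\ref{sec:basic} collects preliminary facts. Sections~\ref{sec:lower}
and~\ref{sec:upper} prove the lower and upper bounds.
Section~\ref{sec:explicit} gives the explicit estimator.
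Section~\ref{sec:whole} treats bounded estimators and the whole gamma family.
Section~\ref{sec:example} contains an exact illustration, and
Section~\ref{sec:conclusion} concludes.

\section{The index and the contamination model}\label{sec:model}

Fix $m\geqslant2$ and real weights $a_1,\ldots,a_m$ that sum to zero and are not
all zero. The further condition $a_1\leqslant\cdots\leqslant a_m$ is needed only
in Section~\ref{sec:whole}. For a signed measure $\nu$ on $[0,\infty)$ with
$\int(1+x)\,\dd|\nu|<\infty$, define
\[
h(x_1,\ldots,x_m)=\frac1m\sum_{i=1}^m a_ix_{i:m},\qquad
H(\nu)=\int h\,\dd\nu^{\otimes m},\qquad \mu(\nu)=\int x\,\dd\nu .
\]
The index \eqref{eq:index} of a population $P$ is $I_m(P)=H(P)/\mu(P)$. The Gini
coefficient is the case $m=2$, $(a_1,a_2)=(-1,1)$.

Let $X_1,\ldots,X_n$ be i.i.d.\ with law $P$. Throughout, $n\geqslant m$. If $U$
is the U-statistic with kernel $h$, then $\widehat I_m=U/\overline X$, with
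$0/0=0$. Both $|I_m|$ and $|\widehat I_m|$ are at most $A=\max_i|a_i|$. For a
Borel statistic $T$, write $\Bias_P(T)=\E_P[T]-I_m(P)$. For
$\vt=(\alpha,\lambda)\in(0,\infty)^2$, let $\gamma_\vt=\gamma_{\alpha,\lambda}$
have density $\lambda^\alpha x^{\alpha-1}e^{-\lambda x}/\Gamma(\alpha)$. The
theorem of \citet[Section~6]{VS2026} states that
\begin{equation}\label{eq:VS}
\Bias_{\gamma_\vt}(\widehat I_m)=0\qquad\text{for all }\vt
\text{ and all }n\geqslant m .
\end{equation}

For $0<\eps\leqslant1/2$ and $0\leqslant s<\alpha$, let $\cP^s_\eps(\vt)$ consist
of the laws $(1-\eps)\gamma_\vt+\eps Q$, where $Q$ is a probability measure on
$[0,\infty)$ with
\begin{equation}\label{eq:class}
\int x\,\dd Q\leqslant2\int x\,\dd\gamma_\vt,\qquad
\int x^{-s}\,\dd Q\leqslant2\int x^{-s}\,\dd\gamma_\vt .
\end{equation}
The second condition is void when $s=0$. Without a condition like the first, an
arbitrarily small contamination could change the index by a fixed amount. For a
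set $\Theta$ of parameters whose shapes exceed $s$, the \emph{minimax bias} is
\[
B^s_n(\eps,\Theta)=\inf_T\ \sup_{\vt\in\Theta}\ \sup_{P\in\cP^s_\eps(\vt)}
|\Bias_P(T)| .
\]
The statistic $T$ may depend on $\eps$, $s$ and $\Theta$. The supremum is taken
to be infinite if $T$ fails to be integrable under one of the populations.
Positive constants $c,C$ may depend on $n$ and the weights, but never on $\eps$
or on the competing statistic $T$. Table~\ref{tab:summary} lists the cases in
which our upper and lower bounds meet.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{5.6cm}lcll}
\toprule
Parameter set $\Theta$ & Weights & $s$ & $B_n^s(\eps,\Theta)$ & Result\\
\midrule
$[\alpha_0,\alpha_1]\times[\lambda_0,\lambda_1]$, with\newline
$\alpha_1>\alpha_0+1$, $\lambda_1>\lambda_0$
 & any & $0$ & $\eps^{\kappa+o(1)}$ & Corollary~\ref{cor:main}\\[0.5ex]
$[\alpha_0,\infty)\times(0,\infty)$, with $\alpha_0>1/2$
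 & Gini & $1/2$ & $\asymp\eps^{\kappa}$ & Corollary~\ref{cor:gini}\\[0.5ex]
$(0,\infty)^2$
 & non-decreasing & $0$ & $\asymp\eps$ & Corollary~\ref{cor:whole}\\
\bottomrule
\end{tabular}
\caption{Minimax bias as $\eps\to0$, for fixed $n\geqslant m$ and
$\kappa=\lfloor(n+1)/3\rfloor$.}\label{tab:summary}
\end{table}

\section{Basic properties}\label{sec:basic}

Put $\sigma_j=a_{m-j+1}+\cdots+a_m$, so that $\sigma_0=\sigma_m=0$. Then
$h=m^{-1}\int_0^\infty\sigma_{\#\{i:\,x_i>t\}}\,\dd t$. By Fubini's theorem, if
$\nu$ has total mass one and $\overline F_\nu(t)=\nu((t,\infty))$, then
\begin{equation}\label{eq:phi}
H(\nu)=\int_0^\infty\varphi(\overline F_\nu(t))\,\dd t,\qquad
\varphi(y)=\frac1m\sum_{j=1}^{m-1}\sigma_j\binom mj y^j(1-y)^{m-j}.
\end{equation}
The polynomial $\varphi$ is non-zero and vanishes at $0$ and $1$. Its degree is
therefore at least two.

\begin{proposition}\label{prop:order1}
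There is a constant $C$ such that $|\Bias_P(\widehat I_m)|\leqslant C\eps$ for
all $\vt\in(0,\infty)^2$ and all $P\in\cP_\eps^0(\vt)$.
\end{proposition}

\begin{proof}
By scale invariance, assume $\mu(\gamma_\vt)=1$. Then
$|\mu(P)-1|\leqslant\eps$ and
$\int|\overline F_P-\overline F_{\gamma_\vt}|\,\dd t\leqslant3\eps$. Since
$\varphi$ is Lipschitz on $[0,1]$, \eqref{eq:phi} gives
$|I_m(P)-I_m(\gamma_\vt)|\leqslant C\eps$. Moreover,
$|\E_P[\widehat I_m]-\E_{\gamma_\vt}[\widehat I_m]|\leqslant2An\eps$. The claim
follows from \eqref{eq:VS}.
\end{proof}

The lower bound will come from evaluating the bias at a signed ``population''
for which the denominator of the index vanishes. Define
\begin{equation}\label{eq:nu}
\nu_{\alpha,\lambda}=(\alpha+1)\gamma_{\alpha,\lambda}
-\alpha\gamma_{\alpha+1,\lambda}.
\end{equation}
This measure has total mass one and $\mu(\nu_{\alpha,\lambda})=0$. Also
$H(\nu_{\alpha,\lambda})=H(\nu_{\alpha,1})/\lambda$.

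\begin{proposition}\label{prop:nu}
The function $\alpha\mapsto H(\nu_{\alpha,1})$ has only isolated zeros in
$(0,\infty)$.
\end{proposition}

\begin{proof}
The function is real analytic, because it is a finite combination, with
polynomial coefficients, of integrals of $h$ against products of
$\gamma_{\alpha,1}$ and $\gamma_{\alpha+1,1}$. It suffices to show that it is
unbounded as $\alpha\to\infty$.

Let $f_\alpha$ and $\overline F_\alpha$ be the density and survival function of
$\gamma_{\alpha,1}$, and write $\nu=\nu_{\alpha,1}$. From
$\overline F_{\alpha+1}=\overline F_\alpha+f_{\alpha+1}$ we get
$\overline F_\nu=\overline F_\alpha-\alpha f_{\alpha+1}$. For $j\geqslant2$ we
have $\int\overline F_\alpha^{\,j}\leqslant\alpha$, while Stirling's formula gives
\[
\int_0^\infty(\alpha f_{\alpha+1})^j
=\frac{\alpha^j\,\Gamma(j\alpha+1)}{j^{j\alpha+1}\Gamma(\alpha+1)^j}
\sim c_j\alpha^{(j+1)/2},\qquad c_j=j^{-1/2}(2\pi)^{(1-j)/2}.
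\]
Hence $\overline F_\alpha$ is negligible in $L^j$ compared with
$\alpha f_{\alpha+1}$, and H\"older's inequality yields
$\int\overline F_\nu^{\,j}\sim(-1)^jc_j\alpha^{(j+1)/2}$. Also
$\int\overline F_\nu=\mu(\nu)=0$. The leading term of $\varphi$ thus dominates in
\eqref{eq:phi}, and $|H(\nu)|\to\infty$.
\end{proof}

\section{A lower bound for the bias of any estimator}\label{sec:lower}

In this section, we prove that no statistic can beat the exponent $\kappa$. Put
$\ell=n+1$. Given $T$, let $R(x_1,\ldots,x_\ell)$ be the average of
\[
x_\ell\,T(x_1,\ldots,x_n)-h(x_1,\ldots,x_m)
\]
over all permutations of the $\ell$ variables, and write
$R[\nu_1,\ldots,\nu_\ell]=\int R\,\dd(\nu_1\otimes\cdots\otimes\nu_\ell)$.
Whenever the integrals exist,
\begin{equation}\label{eq:R}
R[P,\ldots,P]=\mu(P)\Bias_P(T),\qquad
R[\nu_{\alpha,\lambda},\ldots,\nu_{\alpha,\lambda}]=-H(\nu_{\alpha,\lambda}).
\end{equation}
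The point of the second identity is that its right-hand side does not involve
$T$.

\begin{lemma}\label{lem:coeff}
Suppose that $|\Bias_P(T)|\leqslant b$ for all $P\in\cP_\eps^s(\vt)$. Let
$Q_1,\ldots,Q_r$, $0\leqslant r\leqslant\ell$, be gamma laws whose moments of
orders $1$ and $-s$ are at most $K\geqslant1$ times those of $\gamma_\vt$. Then
$R$ is integrable under every $\ell$-fold product of the laws
$\gamma_\vt,Q_1,\ldots,Q_r$, and
\[
\bigl|R[Q_1,\ldots,Q_r,\gamma_\vt,\ldots,\gamma_\vt]\bigr|
\leqslant C\mu(\gamma_\vt)\,b\,\eps^{-r},
\]
where $C$ depends only on $n$ and $K$.
\end{lemma}

\begin{proof}
For $t\in[0,\eps/(\ell K)]^r$, let
$P_t=\gamma_\vt+\sum_it_i(Q_i-\gamma_\vt)$. This equals
$(1-\eps)\gamma_\vt+\eps Q$, where
$Q=\gamma_\vt+\sum_i(t_i/\eps)(Q_i-\gamma_\vt)$ is a probability measure
satisfying \eqref{eq:class}. So $P_t\in\cP_\eps^s(\vt)$. Taking all $t_i>0$ proves
the integrability claim.

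By \eqref{eq:R}, the polynomial $t\mapsto R[P_t,\ldots,P_t]$, of degree at most
$\ell$, is bounded on the cube by $2\mu(\gamma_\vt)b$. Rescale the cube to
$[0,1]^r$ and use the equivalence of norms on this space of polynomials. For
$J\subset\{1,\ldots,r\}$, the coefficient of $\prod_{i\in J}t_i$ is then at most
$C\mu(\gamma_\vt)b\eps^{-|J|}$ in absolute value. That coefficient is
\[
\frac{\ell!}{(\ell-|J|)!}\,
R\bigl[(Q_i-\gamma_\vt)_{i\in J},\gamma_\vt,\ldots,\gamma_\vt\bigr].
\]
Writing $Q_i=\gamma_\vt+(Q_i-\gamma_\vt)$ and expanding gives the result.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Theta$ contain $[\alpha_0,\alpha_1]\times[\lambda_0,\lambda_1]$, where
$\alpha_1>\alpha_0+1$ and $\lambda_1>\lambda_0$, and let all shapes in $\Theta$
exceed $s\geqslant0$. Then there is $c>0$ such that
\[
B_n^s(\eps,\Theta)\geqslant c\,\eps^{\kappa},\qquad 0<\eps\leqslant1/2 .
\]
\end{theorem}

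\begin{proof}
Let $T$ have worst-case bias $b<\infty$. By Proposition~\ref{prop:nu}, fix
$\alpha\in(\alpha_0,\alpha_1-1)$ with $H(\nu_{\alpha,1})\ne0$. Fix also a smooth,
non-zero $\chi\geqslant0$ with compact support in $(\lambda_0,\lambda_1)$. For
$0\leqslant j\leqslant\ell$, let
\[
r_j(\lambda)=\int R\,\dd\bigl(\gamma_{\alpha+1,\lambda}^{\otimes j}\otimes
\gamma_{\alpha,\lambda}^{\otimes(\ell-j)}\bigr).
\]
By \eqref{eq:nu} and \eqref{eq:R},
\begin{equation}\label{eq:expand}
-\frac{H(\nu_{\alpha,1})}{\lambda}
=\sum_{j=0}^\ell\binom\ell j(\alpha+1)^{\ell-j}(-\alpha)^j\,r_j(\lambda).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Bigl|\int\chi(\lambda)r_j(\lambda)\,\dd\lambda\Bigr|\leqslant Cb\,\eps^{-\kappa},
\qquad 0\leqslant j\leqslant\ell .
\end{equation}
Integrating \eqref{eq:expand} against $\chi$ then gives
$b\geqslant c\eps^\kappa$, as required. Since $\ell\leqslant3\kappa+2$, one of
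the following two cases applies to each $j$.

\emph{Case $\ell-j\leqslant\kappa$.} Apply Lemma~\ref{lem:coeff} at
$\vt=(\alpha+1,\lambda)$, with $\ell-j$ contaminants equal to
$\gamma_{\alpha,\lambda}$. It gives $|r_j(\lambda)|\leqslant Cb\eps^{-\kappa}$ on
$[\lambda_0,\lambda_1]$.

\emph{Case $j\leqslant2\kappa+1$.} Let $e_j$ be the $j$th elementary symmetric
polynomial in $x_1,\ldots,x_\ell$, and let $p_d=\sum_ix_i^d$. Because
$\dd\gamma_{\alpha+1,\lambda}=(\lambda x/\alpha)\,\dd\gamma_{\alpha,\lambda}$ and
$R$ is symmetric,
\begin{equation}\label{eq:rj}
r_j(\lambda)=\binom\ell j^{-1}\Bigl(\frac\lambda\alpha\Bigr)^j
\frac{\lambda^{\ell\alpha}}{\Gamma(\alpha)^\ell}
\int R\,e_j\,e^{-\lambda p_1}\prod_{i=1}^\ell x_i^{\alpha-1}\,\dd x .
\end{equation}
By Newton's identities, $e_j$ is a linear combination of products $p_1^{\,i}w$,
where $w=p_{d_1}\cdots p_{d_r}$, all $d_l\geqslant2$, and
$i+d_1+\cdots+d_r=j$. In particular $2r\leqslant j$, so $r\leqslant\kappa$. For
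such a $w$, put
\[
\psi_w(\lambda)=\int R\,w\,e^{-\lambda p_1}\prod_{i=1}^\ell x_i^{\alpha-1}\,\dd x .
\]
Each monomial of $w$ involves at most $\kappa$ variables. Multiplying the density
of $\gamma_{\alpha,\lambda}$ by $x^d$ gives a multiple of the density of
$\gamma_{\alpha+d,\lambda}$. Hence Lemma~\ref{lem:coeff}, now at
$\vt=(\alpha,\lambda)$, shows that this integral converges absolutely and that
$|\psi_w|\leqslant Cb\eps^{-\kappa}$ on $[\lambda_0,\lambda_1]$.

As a Laplace transform, $\psi_w$ may be differentiated under the integral sign on
$(\lambda_0,\lambda_1)$, and each derivative inserts a factor $-p_1$. Thus
\eqref{eq:rj} expresses $r_j(\lambda)$ as a linear combination, with coefficients
not depending on $T$ or $\eps$, of the functions
$\lambda^{j+\ell\alpha}\psi_w^{(i)}(\lambda)$. Integrating by parts $i$ times
moves the derivatives onto $\chi(\lambda)\lambda^{j+\ell\alpha}$. This proves
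\eqref{eq:claim}.
\end{proof}

For a statistic that does not depend on $\eps$, the condition on the length of
the shape interval can be dropped.

\begin{corollary}\label{cor:local}
Let $V\subset(s,\infty)\times(0,\infty)$ be open and non-empty. No single
statistic $T$ satisfies
$\sup_{P\in\cP_\eps^s(\vt)}|\Bias_P(T)|=o(\eps^\kappa)$, as $\eps\to0$, for every
$\vt\in V$.
\end{corollary}

\begin{proof}
Suppose that $T$ does. By Lemma~\ref{lem:coeff}, $R$ is integrable under every
product of gamma laws with shapes greater than $s$. Letting $\eps\to0$ in that
lemma, we find that $R[Q_1,\ldots,Q_r,\gamma_\vt,\ldots,\gamma_\vt]=0$ for all
such laws $Q_i$, all $r\leqslant\kappa$ and all $\vt\in V$. For fixed $Q_i$, this
expression is an analytic factor times an absolutely convergent Laplace
transform in $\vt$. It therefore vanishes on the whole of
$(s,\infty)\times(0,\infty)$. The two cases in the preceding proof now give
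$r_j\equiv0$ for every $j$ and every $\alpha>s$. By \eqref{eq:expand}, this
contradicts Proposition~\ref{prop:nu}.
\end{proof}

\section{Attainability of the exponent}\label{sec:upper}

In this section, we match the exponent of Theorem~\ref{thm:lower} for every
index, with no lower-tail condition on the contaminant.

\begin{theorem}\label{thm:upper}
Let $\Theta\subset(0,\infty)^2$ be compact. For every $\eta>0$ there is $C$ such
that
\[
B_n^0(\eps,\Theta)\leqslant C\eps^{\kappa-\eta},\qquad 0<\eps\leqslant1/2 .
\]
\end{theorem}

The proof has two ingredients. Two observations suffice to estimate holomorphic
functions of $\vt$ almost without bias. Stein's equation then writes the
remaining error in terms of a factor that is nearly zero under gamma laws and
can be estimated from three observations. We alternate these two steps.

Write $y_\eps\lesssim\eps^r$ if $y_\eps=O(\eps^{r-\eta})$ for every $\eta>0$. Let
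$\mathbb D=\{(\alpha,\lambda)\in\mathbb C^2:\operatorname{Re}\alpha>0,\
\operatorname{Re}\lambda>0\}$. For $\vt\in\mathbb D$, the gamma density, with the
principal branch of $\lambda^\alpha$, defines a complex measure $\gamma_\vt$ of
total mass one. For a measure $P$ on $[0,\infty)$, define the following measure
on $\mathcal X=[0,\infty)\times\{0,1,2\}$:
\[
P^{[\vt]}=P\otimes(\delta_0+\alpha\delta_1+\lambda\delta_2).
\]
Let $\cK_{d,j}$ be the space of complex Borel functions $f$ on
$[0,\infty)^d\times\mathcal X^j$ with two properties.
\begin{itemize}
\item[(K1)] The norm $\|f\|=\sup|f|/\prod_i(1+x_i)$ is finite, the product being
over all $d+j$ real coordinates.
\item[(K2)] For every $\vt\in(0,\infty)^2$, integrating $f$ against
$\gamma_\vt^{[\vt]}$ in any one of the last $j$ variables gives zero, whatever
the values of the others.
\end{itemize}
We write $P^{\otimes d}f$ for the integral of $f$ over its first $d$ variables. A
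family $F(\vt)=F_\eps(\vt)\in\cK_{d,j}$, $\vt\in\mathbb D$, is called
\emph{regular} if its value at each point is holomorphic in $\vt$ and
$\sup_{\vt\in K}\|F_\eps(\vt)\|\lesssim1$ for every compact $K\subset\mathbb D$.
If $F$ is regular, then $\gamma_\vt^{\otimes d}F(\vt)$ is regular in $\cK_{0,j}$,
by the theorems of Fubini and Morera.

\begin{lemma}\label{lem:two}
Let $\Theta_1\subset(0,\infty)^2$ be compact, and let $f$ be regular in
$\cK_{0,j}$. There is $v=v_\eps\in\cK_{2,j}$, not depending on $\vt$, with
\[
\|v\|\lesssim1,\qquad
\sup_{\vt\in\Theta_1}\|f(\vt)-\gamma_\vt^{\otimes2}v\|\lesssim\eps^\kappa .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_r(t)=e^{-t}L_r(2t)$, where $L_r$ is the Laguerre polynomial, and
let $\zeta(z)=(z-1)/(z+1)$. We use two classical facts \citep{Szego1975}:
$|\Lambda_r|\leqslant1$ on $[0,\infty)$, and
$\int_0^\infty e^{-zt}\Lambda_r(t)\,\dd t=\zeta(z)^r/(z+1)$. Define
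\[
w_{r,r'}(x,y)=\frac{|x-y|}2\,\Lambda_r(-\log xy)\,\Lambda_{r'}(x+y-2)
\]
when $0<xy<1$ and $x+y>2$, and put $w_{r,r'}=0$ otherwise. Then
$\|w_{r,r'}\|\leqslant1$. The map $(x,y)\mapsto(-\log xy,\,x+y-2)$ is two-to-one
from this region onto $(0,\infty)^2$, with Jacobian $|x-y|/(xy)$. Consequently
\[
\gamma_\vt^{\otimes2}w_{r,r'}=\omega(\vt)\,\zeta(\alpha)^r\zeta(\lambda)^{r'},
\qquad
\omega(\vt)=\frac{\lambda^{2\alpha}e^{-2\lambda}}
{\Gamma(\alpha)^2(\alpha+1)(\lambda+1)} .
\]
The function $\omega$ is holomorphic and has no zeros in $\mathbb D$, and $\zeta$
maps the right half-plane conformally onto the unit disc. So we may expand
\[
f(\vt)/\omega(\vt)=\sum_{r,r'\geqslant0}c_{r,r'}\,
\zeta(\alpha)^r\zeta(\lambda)^{r'} .
\]
Cauchy's formula shows that $c_{r,r'}\in\cK_{0,j}$ and that
$\|c_{r,r'}\|\leqslant C_{\rho,\eta}\,\eps^{-\eta}\rho^{-r-r'}$ for all
$\rho\in(0,1)$ and $\eta>0$.

Choose $\rho_0\in(0,1)$ with $|\zeta(\alpha)|,|\zeta(\lambda)|\leqslant\rho_0^2$
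on $\Theta_1$. Set $M=\lceil\kappa\log\eps/\log\rho_0\rceil$ and
$v=\sum_{r+r'\leqslant M}w_{r,r'}\otimes c_{r,r'}$. Taking $\rho=\rho_0$ bounds
the error on $\Theta_1$ by
$C\eps^{-\eta}(M+1)\rho_0^M\lesssim\eps^\kappa$. For any other $\rho$,
\[
\|v\|\leqslant C_{\rho,\eta}\,(M+1)^2\,
\eps^{-\eta-\kappa\log\rho/\log\rho_0}.
\]
Since $\rho$ can be arbitrarily close to $1$, we obtain $\|v\|\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $F$ be regular in $\cK_{d,j}$, with $d\geqslant1$. There is a regular family
$F^\sharp$ in $\cK_{d,j+1}$ such that, for all $\vt\in\mathbb D$ and every
probability measure $P$ with finite mean,
\[
P^{\otimes d}F(\vt)-\gamma_\vt^{\otimes d}F(\vt)
=\bigl(P^{\otimes d}\otimes P^{[\vt]}\bigr)F^\sharp(\vt).
\]
On the right, $P^{[\vt]}$ acts on the new variable in $\mathcal X$.
\end{lemma}

\begin{proof}
For $\phi\in\cK_{1,0}$, put $\phi_0=\phi-\gamma_\vt\phi$ and, for $x>0$,
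\[
g(x)=x^{-\alpha}e^{\lambda x}\int_0^x\phi_0(y)\,y^{\alpha-1}e^{-\lambda y}\,\dd y .
\]
This function is locally absolutely continuous and satisfies
$xg'+(\alpha-\lambda x)g=\phi_0$ almost everywhere. Since $\gamma_\vt\phi_0=0$,
\[
g(x)=\int_0^1\phi_0(xt)\,t^{\alpha-1}e^{\lambda x(1-t)}\,\dd t
=-\frac1x\int_0^\infty\phi_0(x+t)\Bigl(1+\frac tx\Bigr)^{\alpha-1}
e^{-\lambda t}\,\dd t .
\]
The first form also defines $g(0)$. Using it for $x\leqslant1$, and the second
form for $x>1$, we see that $\sup|g|\leqslant C\|\phi\|$, uniformly for $\vt$ in a
compact subset of $\mathbb D$. Define $\mathcal S_\vt\phi$ on $\mathcal X$ by
\[
\mathcal S_\vt\phi(x,0)=\phi_0(x)-(\alpha-\lambda x)g(x),\qquad
\mathcal S_\vt\phi(x,1)=g(x),\qquad
\mathcal S_\vt\phi(x,2)=-xg(x).
\]
Then $\|\mathcal S_\vt\phi\|\leqslant C\|\phi\|$ and
$P^{[\vt]}\mathcal S_\vt\phi=P\phi-\gamma_\vt\phi$. For any real
$\vt'=(\alpha',\lambda')$, the boundedness of $g$ gives
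\[
\gamma_{\vt'}^{[\vt']}\mathcal S_\vt\phi
=\int\{xg'+(\alpha'-\lambda'x)g\}\,\dd\gamma_{\vt'}
=\frac{(\lambda')^{\alpha'}}{\Gamma(\alpha')}
\Bigl[g(x)\,x^{\alpha'}e^{-\lambda'x}\Bigr]_0^\infty=0 .
\]
So $\mathcal S_\vt\phi\in\cK_{0,1}$.

Now use the telescoping identity
\[
P^{\otimes d}-\gamma_\vt^{\otimes d}
=\sum_{i=1}^dP^{\otimes(i-1)}\otimes(P-\gamma_\vt)\otimes
\gamma_\vt^{\otimes(d-i)} .
\]
For the $i$th term, integrate $F(\vt)$ against $\gamma_\vt$ in
$x_{i+1},\ldots,x_d$, and apply $\mathcal S_\vt$ in $x_i$ to create the new
variable. Regard the result as constant in $x_i,\ldots,x_d$. Let $F^\sharp(\vt)$
be the sum of these $d$ functions. The integrals involved are dominated, locally
uniformly in $\vt$. They therefore preserve measurability, holomorphy and
property (K2) in the old variables. The norm bounds above show that $F^\sharp$ is
regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
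It suffices to consider small $\eps$, because $B_n^0\leqslant A$. Put
$k=\kappa-1\geqslant0$, so that $3k+2\leqslant n$. Let
$\Theta_1\subset(0,\infty)^2$ be a compact neighborhood of $\Theta$. All bounds
below are uniform in $\vt_0\in\Theta$ and $P\in\cP_\eps^0(\vt_0)$. Note that
$\int(1+x)\,\dd|P-\gamma_{\vt_0}|\leqslant C\eps$.

\emph{Step 1: a pilot parameter.} Apply Lemma~\ref{lem:two} to the scalar
functions $\alpha$ and $\lambda$, and let $u_1,u_2$ be the real parts of the
resulting kernels. Define the non-random point
\[
\bar\vt=(\bar\alpha,\bar\lambda)=(P^{\otimes2}u_1,\,P^{\otimes2}u_2).
\]
Then $|\bar\vt-\vt_0|\lesssim\eps$, so $\bar\vt\in\Theta_1$ for small $\eps$. For
$f\in\cK_{d,j}$, put
\[
\langle f\rangle=\int f\,\dd P^{\otimes d}\,\dd\bigl(P^{[\bar\vt]}\bigr)^{\otimes j}.
\]
By (K2), each factor $P^{[\bar\vt]}$ may be replaced by
$P^{[\bar\vt]}-\gamma_{\vt_0}^{[\vt_0]}$. The total variation of this difference,
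weighted by $1+x$, is $\lesssim\eps$. Hence
\begin{equation}\label{eq:small}
|\langle f\rangle|\leqslant C_\eta\|f\|\,\eps^{j-\eta}\qquad\text{for all }\eta>0 .
\end{equation}
Moreover, for a function $\phi$ on $\mathcal X$,
\[
P^{[\bar\vt]}\phi=\E_P\bigl[\phi(X_1,0)+u_1(X_2,X_3)\phi(X_1,1)
+u_2(X_2,X_3)\phi(X_1,2)\bigr].
\]
Use a separate triple of observations for each variable in $\mathcal X$. If $f$
does not depend on $P$, it follows that $\langle f\rangle$ is the expectation of
a statistic of $d+3j$ observations, and this statistic does not depend on $P$.

\emph{Step 2: removing the denominator.} Let $d=m+k$ and
\[
F_0(\vt)=h(x_1,\ldots,x_m)\,\frac\lambda\alpha\sum_{i=0}^k\
\prod_{r=1}^i\Bigl(1-\frac\lambda\alpha x_{m+r}\Bigr).
\]
This family is regular in $\cK_{d,0}$. Summing a geometric series gives
\[
\langle F_0(\bar\vt)\rangle
=I_m(P)\bigl\{1-(1-\bar\lambda\mu(P)/\bar\alpha)^{k+1}\bigr\}.
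\]
Since $|1-\bar\lambda\mu(P)/\bar\alpha|\lesssim\eps$, we obtain
$|\langle F_0(\bar\vt)\rangle-I_m(P)|\lesssim\eps^\kappa$.

\emph{Step 3: iteration.} Suppose that $F_j$ is regular in $\cK_{d,j}$. Apply
Lemma~\ref{lem:two} to $f_j(\vt)=\gamma_\vt^{\otimes d}F_j(\vt)$ to obtain
$v_j\in\cK_{2,j}$. Regard $v_j$ as an element of $\cK_{d,j}$, and put
$F_{j+1}=(F_j-v_j)^\sharp$. None of these objects depends on $P$. Take the
identity of Lemma~\ref{lem:stein} at $\bar\vt$, and integrate its remaining $j$
variables against $P^{[\bar\vt]}$. The result is
\[
\langle F_j(\bar\vt)\rangle=\langle v_j\rangle
+\bigl\langle f_j(\bar\vt)-\gamma_{\bar\vt}^{\otimes2}v_j\bigr\rangle
+\langle F_{j+1}(\bar\vt)\rangle .
\]
The middle term is $\lesssim\eps^\kappa$ in modulus, by Lemma~\ref{lem:two} and
\eqref{eq:small}. Also $|\langle F_{k+1}(\bar\vt)\rangle|\lesssim\eps^{k+1}$, by
\eqref{eq:small}. Summing over $j=0,\ldots,k$ yields
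\[
\Bigl|I_m(P)-\sum_{j=0}^k\langle v_j\rangle\Bigr|\lesssim\eps^\kappa .
\]
By Step 1, the sum is the expectation of a statistic of $2+3k\leqslant n$
observations. Its real part is the required estimator.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the exponent.

\begin{corollary}\label{cor:main}
Let $\Theta=[\alpha_0,\alpha_1]\times[\lambda_0,\lambda_1]\subset(0,\infty)^2$,
with $\alpha_1>\alpha_0+1$ and $\lambda_1>\lambda_0$. For all $n\geqslant m$ and
all non-zero weights that sum to zero,
\[
\lim_{\eps\to0}\frac{\log B_n^0(\eps,\Theta)}{\log\eps}
=\Bigl\lfloor\frac{n+1}3\Bigr\rfloor .
\]
\end{corollary}

\section{An explicit estimator that is unbiased in gamma populations}
\label{sec:explicit}

The estimator of Section~\ref{sec:upper} depends on $\eps$ and $\Theta$. Under a
lower-tail condition there is a simple alternative that depends on neither. For
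$N\geqslant2$ and $x_1,\ldots,x_N>0$, put
\[
q_N=\frac1S\Bigl\{N-\frac W{(N-1)S}\Bigr\},\qquad S=\sum_{i=1}^Nx_i,\qquad
W=\sum_{i<j}(x_i-x_j)\log\frac{x_i}{x_j}.
\]

\begin{lemma}\label{lem:q}
We have $|q_N|\leqslant N^2\prod_ix_i^{-1/N}$. If $\alpha>1/N$, then
$\E_{\gamma_\vt}[q_N]=\lambda/\alpha$.
\end{lemma}

\begin{proof}
Let $G=\prod_ix_i^{1/N}$. Then $N/S\leqslant1/G$ and
$\log(x_{N:N}/x_{1:N})\leqslant N(x_{N:N}/x_{1:N})^{1/N}\leqslant NS/G$. Hence
$0\leqslant W\leqslant\binom N2NS^2/G$, which gives the bound.

Under $\gamma_\vt$ we have $\operatorname{Cov}(X,\log X)=1/\lambda$, so
$\E[W]=N(N-1)/\lambda$. The ratio $W/S$ is scale invariant and therefore
independent of $S$. Thus $\E[W/S]=\E[W]/\E[S]=(N-1)/\alpha$, and
\[
\E[q_N]=\E[1/S]\Bigl(N-\frac1\alpha\Bigr)
=\frac{\lambda}{N\alpha-1}\Bigl(N-\frac1\alpha\Bigr)=\frac\lambda\alpha .
\qedhere
\]
\end{proof}

Write $n=n_0+k(N+1)$, with $n_0\geqslant m$ and $k\geqslant0$. From the first
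$n_0$ observations, compute the U-statistic $U$ and $T_0=\widehat I_m$. Split the
rest into $k$ blocks of size $N+1$. In block $j$, let $Y_j$ be one observation,
and let $Z_j$ be $q_N$ evaluated at the other $N$. Define
\begin{equation}\label{eq:recursion}
T_j=T_{j-1}+Z_j\,(U-Y_jT_{j-1}),\qquad j=1,\ldots,k .
\end{equation}
The statistic $T_k$ is scale invariant. It can be averaged over permutations of
the sample without changing its expectation.

\begin{theorem}\label{thm:explicit}
For every population with $\E_P[X+X^{-1/N}]<\infty$,
\begin{equation}\label{eq:exact}
\Bias_P(T_k)=\{1-\mu(P)\,\E_P[q_N]\}^k\,\Bias_P(T_0).
\end{equation}
In particular, $T_k$ is unbiased under every gamma law with shape $\alpha>1/N$.
For each $\alpha_0>1/N$ there is $C$ such that
$|\Bias_P(T_k)|\leqslant C\eps^{k+1}$ whenever $P\in\cP_\eps^{1/N}(\alpha,\lambda)$,
$\alpha\geqslant\alpha_0$ and $\lambda>0$.
\end{theorem}

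\begin{proof}
The variables $Y_j$, $Z_j$ and $(U,T_{j-1})$ are independent, and they are
integrable by Lemma~\ref{lem:q} and induction. Since $\E_P[U]=\mu(P)I_m(P)$,
taking expectations in \eqref{eq:recursion} gives
\[
\Bias_P(T_j)=\Bias_P(T_{j-1})-\E_P[q_N]\,\mu(P)\Bias_P(T_{j-1}).
\]
This proves \eqref{eq:exact}, and unbiasedness follows from \eqref{eq:VS}.

For the last claim, scale so that $\lambda=\alpha$. The moment
$\int x^{-1/N}\dd\gamma_{\alpha,\alpha}
=\alpha^{1/N}\Gamma(\alpha-1/N)/\Gamma(\alpha)$ is bounded for
$\alpha\geqslant\alpha_0$. By \eqref{eq:class},
$\int x^{-1/N}\dd|P-\gamma_\vt|\leqslant C\eps$. Lemma~\ref{lem:q} then gives
$|\E_P[q_N]-1|\leqslant C\eps$, while $|\mu(P)-1|\leqslant\eps$. Now use
\eqref{eq:exact} and Proposition~\ref{prop:order1}.
\end{proof}

Take $m=N=2$ and $k=\lfloor(n-2)/3\rfloor=\kappa-1$. Together with
Theorem~\ref{thm:lower}, this gives the exact rate for the Gini coefficient.

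\begin{corollary}\label{cor:gini}
Let $\Theta=[\alpha_0,\infty)\times(0,\infty)$, with $\alpha_0>1/2$. For the Gini
coefficient and every $n\geqslant2$,
\[
c\,\eps^\kappa\leqslant B_n^{1/2}(\eps,\Theta)\leqslant C\eps^\kappa ,
\]
and the upper bound is attained by $T_{\kappa-1}$ with $N=2$.
\end{corollary}

\begin{remark}
The correction is compatible with distribution-free consistency. Replace each
$Y_j$ by the mean of $L$ fresh observations, which leaves \eqref{eq:exact}
unchanged. Let $n_0,L\to\infty$, with $k$ and $N$ fixed. The law of $Z_j$ does not
change, and by induction $U-Y_jT_{j-1}\to0$ in probability. Hence $T_k\to I_m(P)$
in probability for every $P$ on $(0,\infty)$ with finite mean.
\end{remark}

\section{Bounded estimators and the whole gamma family}\label{sec:whole}

In this section, we assume $a_1\leqslant\cdots\leqslant a_m$ and identify two
situations in which the order $\eps$ cannot be improved. Put
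$D_\alpha=a_m-I_m(\gamma_{\alpha,1})$. It is positive, because $a_1<a_m$ and
$\E[X_{1:m}]>0$. Both results use a small and very rich subpopulation.

\begin{lemma}\label{lem:rich}
For $L\geqslant1$ and $0\leqslant t\leqslant\eps$, the law
\[
P_{\lambda,L,t}
=\frac{\gamma_{\alpha,\lambda}+(t/L)\,\gamma_{\alpha,\lambda/L}}{1+t/L}
\]
belongs to $\cP_\eps^s(\alpha,\lambda)$ for every $s\in[0,\alpha)$. Its index does
not depend on $\lambda$, and tends to $a_m-D_\alpha/(1+t)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
The weight of $\gamma_{\alpha,\lambda/L}$ is at most $\eps/L$. Its mean is $L$
times that of $\gamma_{\alpha,\lambda}$, and its moment of order $-s$ is no
larger. This gives \eqref{eq:class}.

By scale invariance, take $\lambda=1$. The mean tends to $\alpha(1+t)$. With
$X_1,\ldots,X_m$ i.i.d.\ from $\gamma_{\alpha,1}$,
\[
(1+t/L)^mH(P_{1,L,t})=\sum_{j=0}^m\binom mj\frac{t^j}{L^j}\,
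\E[h(LX_1,\ldots,LX_j,X_{j+1},\ldots,X_m)] .
\]
The term $j=0$ equals $\alpha(a_m-D_\alpha)$. The term $j=1$ tends to
$\alpha a_mt$, by homogeneity and dominated convergence. The others are $O(1/L)$.
\end{proof}

\begin{proposition}\label{prop:bounded}
For every $\vt=(\alpha,\lambda)$, every $s\in[0,\alpha)$ and every bounded
statistic $T$,
\[
\sup_{P\in\cP_\eps^s(\vt)}|\Bias_P(T)|\geqslant D_\alpha\,\eps/3 .
\]
\end{proposition}

\begin{proof}
As $L\to\infty$, the law $P_{\lambda,L,\eps}$ tends to $\gamma_\vt$ in total
variation. The two expectations of $T$ therefore merge, while the gap between the
indices tends to $D_\alpha\eps/(1+\eps)\geqslant2D_\alpha\eps/3$.
\end{proof}

This covers $\widehat I_m$, its jackknife and bootstrap corrections, and
parametric plug-in estimators, all of which are bounded. In the setting of
Corollary~\ref{cor:main}, it follows that $\widehat I_m$ has bias of optimal order
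if and only if $n\leqslant4$. When the rate is unrestricted, small shapes limit
unbounded estimators as well.

\begin{theorem}\label{thm:small}
Let $\Theta$ contain $\{\alpha\}\times(0,\infty)$, and let all shapes in $\Theta$
exceed $s\geqslant0$. With $k=\lceil n\alpha/(1+\alpha)\rceil$,
\[
B_n^s(\eps,\Theta)\geqslant D_\alpha\,k!\Bigl(\frac\eps{4k}\Bigr)^k .
\]
\end{theorem}

\begin{proof}
Let $T$ have worst-case bias $b<\infty$. We may assume that $T$ is symmetric.
Take $\lambda=L$ in Lemma~\ref{lem:rich}. Since
$\dd\gamma_{\alpha,L}=L^\alpha e^{-(L-1)x}\,\dd\gamma_{\alpha,1}$,
\[
(1+t/L)^n\,\E_{P_{L,L,t}}[T]=\sum_{j=0}^n\binom nj t^j\,\tau_j(L),
\]
where
\[
\tau_j(L)=L^{(n-j)\alpha-j}\,
\E_{\gamma_{\alpha,1}}\bigl[T\,e^{-(L-1)(X_{j+1}+\cdots+X_n)}\bigr].
\]
For $k\leqslant j<n$, the exponent of $L$ is non-positive, and the expectation
tends to zero by dominated convergence. Also $\tau_n(L)\to0$.

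Take the $k$th finite difference in $t$ at $0$, with step $\eps/k$. This removes
the terms with $j<k$, so the difference of $(1+t/L)^n\E_{P_{L,L,t}}[T]$ tends to
zero as $L\to\infty$. Replacing the expectation by the index changes the
difference by at most $2^k(1+\eps/L)^nb$. By Lemma~\ref{lem:rich}, the $k$th
difference of $D_\alpha/(1+t)$ is thus at most $2^kb$ in absolute value. That is,
\[
2^kb\geqslant\frac{D_\alpha\,k!\,(\eps/k)^k}{\prod_{i=1}^k(1+i\eps/k)}
\geqslant D_\alpha\,k!\Bigl(\frac\eps{2k}\Bigr)^k .
\qedhere
\]
\end{proof}

The choice $\alpha=1/(n-1)$ gives $k=1$. With Proposition~\ref{prop:order1}, we
obtain the following.

\begin{corollary}\label{cor:whole}
For non-decreasing weights and every $n\geqslant m$,
\[
c\,\eps\leqslant B_n^0\bigl(\eps,(0,\infty)^2\bigr)\leqslant C\eps ,
\]
and the upper bound is attained by $\widehat I_m$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:small} also shows that the block length in
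\eqref{eq:recursion} is close to necessary. Let
$\Theta=[\alpha_0,\infty)\times(0,\infty)$ and $s=1/N$, with $\alpha_0>1/N$ close
enough to $1/N$. The lower bound then has exponent $1+\lfloor n/(N+1)\rfloor$,
and Theorem~\ref{thm:explicit} attains $1+\lfloor(n-m)/(N+1)\rfloor$.
\end{remark}

\section{An exact illustration}\label{sec:example}

Consider the Gini coefficient of $P_t=(1-t)\gamma_{1,1}+t\gamma_{2,1}$,
$0\leqslant t\leqslant1$. Two observations have shapes $(1,1)$, $(1,2)$ or
$(2,2)$. In these cases $\E|X_1-X_2|$ equals $1$, $3/2$, $3/2$, and $\E[q_2]$
equals $1$, $1/2$, $1/2$. Given the shapes, the total is independent of the
shares. Hence, with $n_0=N=2$,
\[
I_2(P_t)=\frac12-\frac{t^2}{4(1+t)},\qquad
\E_{P_t}[T_0]=\frac12-\frac{t^2}8,\qquad
1-\mu(P_t)\E_{P_t}[q_2]=\frac{t^2(1-t)}2 .
\]
For $n=3k+2$, formula \eqref{eq:exact} becomes
\begin{equation}\label{eq:example}
\Bias_{P_t}(T_k)=\frac{\{t^2(1-t)\}^{k+1}}{2^{k+3}(1+t)} .
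\end{equation}

This formula shows where the number three comes from. For any statistic,
$\mu(P_t)$ times the bias is a polynomial in $t$ of degree at most $n+1$. It
cannot vanish identically, because its value at $t=-1$ is $-H(\nu_{1,1})=1/4$. In
\eqref{eq:example}, each order of bias reduction uses one zero at $t=1$ and two
zeros at $t=0$, where the segment is tangent to the gamma family. These are the
two cases in the proof of Theorem~\ref{thm:lower}, and together they exhaust the
$n+1$ available zeros.

Table~\ref{tab:example} compares \eqref{eq:example} with the bias of the ordinary
estimator on the same number of observations. Conditioning on the shapes gives
\[
\E_{P_t}[\widehat I_2]=\frac n4\Bigl\{3\,\E\Bigl[\frac1{n+K_n}\Bigr]
-(1-t)^2\,\E\Bigl[\frac1{n+K_{n-2}}\Bigr]\Bigr\},
\qquad K_r\sim\mathrm{Binomial}(r,t).
\]

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
$n$ & Bias of $\widehat I_2$ & Bias of $T_{(n-2)/3}$\\
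\midrule
2 & $1.04\times10^{-2}$ & $1.04\times10^{-2}$\\
5 & $4.51\times10^{-3}$ & $6.51\times10^{-4}$\\
8 & $2.86\times10^{-3}$ & $4.07\times10^{-5}$\\
\bottomrule
\end{tabular}
\caption{Biases for the Gini coefficient of $P_{1/2}$, rounded from the exact
formulas.}\label{tab:example}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

We have measured how far exact unbiasedness under gamma populations extends to
nearby populations. On compact parameter rectangles with shape side longer than
one, the best possible bias under $\eps$-contamination has exponent
$\lfloor(n+1)/3\rfloor$ for every non-zero linear order-statistic index. For the
Gini coefficient, under the shape and lower-tail conditions of
Corollary~\ref{cor:gini}, an explicit estimator attains this rate and keeps exact
gamma unbiasedness. For non-decreasing weights and the whole gamma family, the
original estimator already has the optimal order.

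The results concern bias at a fixed sample size. We make no claim of optimal
variance or of sharp dependence of the constants on $n$, and by
Proposition~\ref{prop:bounded} the improvement requires unbounded statistics. Two
questions are left open. The first is whether the factor $\eps^{-o(1)}$ in
Theorem~\ref{thm:upper} can be removed in general. The second is whether, on shape
intervals shorter than one, estimators depending on $\eps$ can exceed the
exponent $\kappa$. Corollary~\ref{cor:local} shows that a fixed estimator cannot.

\end{document}
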